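\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}{\operatorname{dist}}

\title{Calibrated Learning and Subgame-Perfect Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myopic players who reply to deterministic calibrated forecasts come to play approximate Nash equilibria. We show that calibration also leads forward-looking players to equilibrium, off the path of play as well as on it. In every continuous discounted stochastic game with finitely many actions, calibrated forecasts and vanishing experimentation make every limit point of the forecasts an exact subgame-perfect equilibrium with public randomization. Payoffs are private, and no one knows the transition law. By forecast-hedging at all histories at once we then construct a single prior that serves all games with norm-continuous transition densities, including all finite ones. Players who nearly optimize against it almost surely learn to predict the play, and their gain from any deviation tends to zero. We also obtain convergence to Markov perfect equilibria in finite stochastic games, and to rational expectations in dynamic economies.
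\end{abstract}

\section{Introduction}

A forecast of rain is put to the test on the next day. Compare it with the forecast ``if one of the two firms cuts its price, a price war will follow.'' This forecast concerns a future that has no last day. It affects the firms that hear it. And if they believe it they will not cut prices, and it will never be tested. Yet such forecasts are what forward-looking players act on, and subgame-perfect equilibrium assumes that all of them are correct. Where could they come from?

For \emph{myopic} players there is a good answer. Forecasts are \emph{calibrated} if, conditional on the forecast, their errors average out. Best replies to calibrated forecasts lead to correlated equilibria (Foster and Vohra 1997). When the forecasts are public and deterministic they lead to approximate Nash equilibria in most periods (Kakade and Foster 2004; Foster and Hart 2018, 2021). Foster and Hart (2021) reduce this to two ingredients: \emph{continuous calibration}, which pools nearby forecasts, and \emph{forecast-hedging}, which obtains calibration from a fixed point.

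In the present paper we answer the question for players who care about the future. They play a discounted stochastic game with a compact state space. Each knows only his own payoff function and discount factor. A public forecaster, who sees the states and actions and nothing else, announces how the players will act today and what will follow each action profile. We call the forecasts \emph{locally calibrated} if the errors about today's actions, and the revisions of the forecasts about the future, average out in every bin that is used infinitely much, however rarely. The players reply to the forecasts, and experiment a little in unfamiliar situations. There are three main results.

First, \emph{calibration implies subgame perfection}. Under any locally calibrated procedure, almost surely every limit point of the forecasts is an exact subgame-perfect equilibrium with public randomization (Theorem~\ref{th:general}). Only continuity of the payoffs and transitions is assumed. Conversely, every such equilibrium is compatible with local calibration (Proposition~\ref{p:converse}).

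Second, \emph{one prior makes the learning process itself converge to equilibrium}. There is a belief, independent of the payoffs, discount factors, and transition law, that is locally calibrated on every play (Theorem~\ref{th:prior}). Let the players nearly optimize against it. If the transitions have norm-continuous densities---as they do in every finite game---then almost surely the players come to predict the play correctly. Moreover, the most that a player can gain by deviating tends to zero, even if he knows the whole game and manipulates the others' beliefs. The same holds in the subgames that follow deviations (Theorem~\ref{th:rational}).

Third, with finitely many states, stationary forecasts that are seldom revised lead to \emph{Markov perfect equilibria} in every game (Theorem~\ref{th:markov}).

The same arguments yield rational expectations in economies whose law of motion depends on the forecasts (Theorem~\ref{th:re}). All these results are asymptotic, and so they concern the states that recur.

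\subsection{Learning by Forward-Looking Players}

Kalai and Lehrer (1993) show that Bayesian optimizers in a repeated game approach Nash play if their priors contain a ``grain of truth.'' Jordan (1995) obtains convergence of expectations, for almost every profile of payoffs, when the players start out in a Bayesian equilibrium. Nachbar (1997) and Foster and Young (2001) show how hard it is to combine optimization with prediction; in some games exact optimizers cannot both learn to predict.

The closest positive results therefore relax optimization. The hypothesis testing of Foster and Young (2003) gives approximate equilibria of a repeated game in most periods. Noguchi (2015) constructs, for each $\varepsilon>0$, priors that lead smooth near-optimizers to $\varepsilon$-Nash equilibrium in all repeated games. Leike, Taylor, and Fallenstein (2016) use a self-referential fixed point to obtain approximate Nash play in a countable class of computable environments. Theorem~\ref{th:rational} gives almost sure convergence to exact equilibrium, with perfection. It covers all payoffs, unknown transitions, and a continuum of states, a setting in which stationary equilibria need not exist (Levy and McLennan 2015).

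Convergence to stationary equilibria of finite stochastic games has mostly been proved for special classes, such as zero-sum games (Sayin, Parise, and Ozdaglar 2022) and weakly acyclic games (Arslan and Y\"uksel 2017). In macroeconomics, least-squares learning reaches rational expectations under stability conditions (Marcet and Sargent 1989), and learning may end in sunspots (Woodford 1990); see Moll (2025) for a recent discussion of the forecasting problem. No such structure is assumed here.

\subsection{An Illustration: Testing a Threat}

Return to the price war, and suppose that the firms cut prices only as an experiment, in a vanishing fraction of the periods. Continuous calibration divides the accumulated errors by the total number of periods. The forecaster may then go on predicting a war that never comes, and remain calibrated. We thus divide by the weight of the bin instead.

With what should the predicted war be compared? We compare it with the forecaster's own next announcement. Calibration then says that the threat is an average of the forecasts that are actually made after a price cut.

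These forecasts contain threats of their own, but the regress closes. Let $L$ be the set of limit points of the forecasts. Experimentation ensures that near each point of $L$ every action profile is tried infinitely often. The forecasts that follow these trials are late ones, and so they are again near $L$. Hence every threat made in $L$ is backed by a lottery over $L$. This is the self-generation of Abreu, Pearce, and Stacchetti (1990) and Duffie, Geanakoplos, Mas-Colell, and McLennan (1994). Calibration supplies the keeping of promises, and the players' replies supply the incentive constraints.

\subsection{Outline of the Paper}

Section~\ref{s:setup} contains the definitions and Section~\ref{s:tools} two tools. The calibrated prior is constructed in Section~\ref{s:prior}. Section~\ref{s:dynamics} proves the results on games, and Section~\ref{s:re} the result on economies. Section~\ref{s:compare} compares myopic and forward-looking learning. The converse is in the Appendix.

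\section{The Dynamic Setup}\label{s:setup}

For a compact metric space $Y$, let $\Delta(Y)$ be the set of Borel probability measures on $Y$, with the weak topology. We write $\mu(f)$ for $\int f\,d\mu$.

\subsection{Stochastic Games}

There are $n$ players. Player $i$ has a finite action set $A^i$; put $A:=\prod_iA^i$ and $X:=\prod_i\Delta(A^i)$. Actions are identified with unit vectors, and $x(a):=\prod_i x^i(a^i)$. The state space $S$ is compact metric. A \emph{game} on $(S,A)$ consists of continuous payoff functions $u^i:S\times A\to[0,1]$, discount factors $\delta_i\in[0,1)$, and a continuous transition law $q:S\times A\to\Delta(S)$.

Given $\lambda\in\Delta(S)$, the game is \emph{$\lambda$-smooth} if $q(\cdot|s,a)$ has a density $\varphi(\cdot|s,a)$ with respect to $\lambda$, and $s\mapsto\varphi(\cdot|s,a)$ is continuous into $L^1(\lambda)$. If $S$ is finite and $\lambda$ is uniform then every game is $\lambda$-smooth.

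States and actions are observed by all. A \emph{history} of length $t$ is $h_t=(s_1,a_1,\dots,s_t)$, and a \emph{play} is an element of $\mathcal P:=(S\times A)^\infty$. Player $i$ evaluates a play by the continuous function
\[
U^i:=(1-\delta_i)\sum_{t\ge1}\delta_i^{t-1}u^i(s_t,a_t).
\]
For a bounded Borel function $D$ of histories, and a history $h$ with last state $s$, put
\[
E_aD(h):=\int D(h,a,s')\,q(ds'|s,a).
\]

A profile of Borel behavior strategies is a \emph{subgame-perfect equilibrium} from $s$ if no player can gain by deviating after any history, outside a set of histories that has probability zero under every strategy profile. Thus only null moves of chance are disregarded. With \emph{public randomization}, an independent uniform signal is announced together with each new state.

\subsection{Forecasts and Local Calibration}

A \emph{forecast} is a point $c=(x,(m_a)_{a\in A})$ of the compact set $C:=X\times\Delta(\mathcal P)^A$. Here $x$ is today's mixed-action profile, and $m_a$ is the distribution of the play from tomorrow on if $a$ is played today.

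The forecaster may publish more than a forecast. A \emph{procedure} consists of a compact metric space $(Z,\rho)$ of \emph{reports}; continuous maps that read off a state $s(z)$ and a forecast $c(z)=(x(z),(m_a(z))_a)$ from each report; and a Borel map $h\mapsto z(h)$ from histories to reports. The state may be rounded, but we require that $\dist(s(z(h_t)),s_t)\to0$ as $t\to\infty$, uniformly over histories. We write $z_t:=z(h_t)$, and view functions of reports as functions of histories.

A report implies a distribution of the play from today on,
\begin{equation}\label{eq:P}
P(z):=\sum_{a\in A}x(z)(a)\;[s(z),a]\otimes m_a(z),
\end{equation}
where $[s,a]$ is the point mass at $(s,a)$. The map $P$ is continuous.

As in Foster and Hart (2021), a \emph{continuous binning} of $Z$ is a collection of continuous functions $w:Z\to[0,1]$ that add up to $1$. Fix finite continuous binnings $\Pi_1,\Pi_2,\dots$ such that the largest diameter of a support in $\Pi_j$ tends to $0$. Normalized tent functions on finer and finer grids will do. The countably many members of these binnings are the \emph{bins}.

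Say that $e_t$ \emph{averages out} under the weights $w_t\ge0$ if either $\sum_tw_t<\infty$ or $\sum_{r\le t}w_re_r/\sum_{r\le t}w_r\to0$. A procedure is \emph{locally calibrated} if, on every play, for every bin $w$, every $a\in A$, and every continuous $g:\mathcal P\to\mathbb R$,
\begin{align}
a_t-x(z_t)&\quad\text{averages out under }w(z_t),\label{eq:K1}\\
P(z_{t+1})(g)-m_a(z_t)(g)&\quad\text{averages out under }w(z_t)\mathbf 1_{a_t=a}.\label{eq:K2}
\end{align}
Condition (\ref{eq:K2}) says that forecast revisions are unbiased.\footnote{Testing a forecast against its successor goes back to Nordhaus (1987), and underlies the temporal-difference learning of Sutton (1988).} Neither condition mentions payoffs or transitions.

\subsection{Priors}

Fix finite sets $S_t\subseteq S$ and Borel rounding maps $r_t:S\to S_t$ that move points by at most $1/t$. When $S$ is finite there is no rounding. A \emph{node} of length $t$ is an element of $S_1\times A\times\dots\times S_t$. Each history is rounded to a node, so functions of nodes are also functions of histories.

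A \emph{prior} $\theta$ assigns to each node $v$ of length $t$ a pair
\[
\theta_v=(x_v,(p_{v,a})_{a\in A})\in X\times\Delta(S_{t+1})^A.
\]
It is thus a behavior strategy for each player and for chance. The set $\Theta$ of priors is convex, and compact in the product topology. The expectation of a function $F$ of tomorrow's node is
\[
\widehat E_aF(v):=\sum_{s'\in S_{t+1}}p_{v,a}(s')F(v,a,s').
\]
The prior yields at $v$ the forecast $c_v(\theta):=(x_v,(m_{v,a})_a)$, where $m_{v,a}$ is the distribution of the play that $\theta$ generates after $(v,a)$. This forecast is continuous in $\theta$, because its finite-dimensional marginals are polynomials in $\theta$.

A procedure \emph{announces} $\theta$ if its report depends only on the node $v$, and its state and forecast are the last state of $v$ and $c_v(\theta)$. In that case
\begin{equation}\label{eq:coherent}
m_a(\cdot)(g)=\widehat E_a\big[P(\cdot)(g)\big]
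\end{equation}
at every node.

\section{Two Hedging Tools}\label{s:tools}

The Outgoing Fixed Point Theorem of Foster and Hart (2021, Theorem 4), which goes back to Hartman and Stampacchia, says the following. If $K\subset\mathbb R^k$ is nonempty, compact, and convex, and $f:K\to\mathbb R^k$ is continuous, then there is $y\in K$ with $f(y)\cdot(y'-y)\le0$ for all $y'\in K$. We need its infinite-dimensional form, a case of the inequality of Fan (1972).

\begin{lemma}\label{l:outgoing}
Let $K$ be a nonempty compact convex subset of a product of Euclidean spaces. Let $\Phi:K\times K\to\mathbb R$ be continuous in its first argument and affine in its second, with $\Phi(y,y)=0$ for all $y$. Then there is $y\in K$ with $\Phi(y,y')\le0$ for all $y'\in K$.
\end{lemma}

\begin{proof}
Take $y_1,\dots,y_k\in K$. For $\pi$ in the unit simplex of $\mathbb R^k$ put $f_j(\pi):=\Phi(\sum_l\pi_ly_l,y_j)$. Then $f(\pi)\cdot\pi=0$, and so an outgoing point has $f_j(\pi)\le0$ for all $j$. The closed sets $\{y:\Phi(y,y')\le0\}$ therefore have the finite intersection property.
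\end{proof}

To control rare bins we compound the errors instead of adding them. This is the betting approach of Levin (1976) and Vovk, Takemura, and Shafer (2005). A \emph{stake} is a number $\alpha=\pm2^{-l}$ with $l\ge1$.

\begin{lemma}\label{l:compound}
Let $w_t\in[0,1]$ and $e_t\in[-1,1]$.

\emph{(a)} If $\prod_{r\le t}(1+\alpha w_re_r)$ is bounded in $t$ for each stake $\alpha$, then $e_t$ averages out under $w_t$.

\emph{(b)} If the $e_t$ are martingale differences and the $w_t$ are predictable, then almost surely $e_t$ averages out under $w_t$.
\end{lemma}

\begin{proof}
(a) Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the quantity $\alpha\sum_{r\le t}w_re_r-\alpha^2\sum_{r\le t}w_r$ is bounded above. Divide by $\sum_{r\le t}w_r$, let $t\to\infty$, and then let $\alpha\to0$ from either side. (b) The products are nonnegative martingales, and so are almost surely bounded.
\end{proof}

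\section{A Calibrated Prior}\label{s:prior}

The forecast of a prior at one node depends on its values at all later nodes. The hedge that is needed at those later nodes depends in turn on the earlier forecasts. We therefore cannot hedge period by period, and take one fixed point for the whole tree.\footnote{For related uses of self-reference see Leike, Taylor, and Fallenstein (2016) and Garrabrant et al.\ (2016).} We also make the report rich enough to reveal how tomorrow's report will depend on tomorrow's state.

\begin{theorem}\label{th:prior}
For every $S$, $A$, and $\lambda\in\Delta(S)$ there are a prior $\theta$ and a locally calibrated procedure that announces it. Moreover, for every continuous $f:Z\to\mathbb R$ and every $a\in A$:

\emph{(a)} On every play and for every bin $w$, the error $f(z_{t+1})-\widehat E_af(h_t)$ averages out under $w(z_t)\mathbf 1_{a_t=a}$.

\emph{(b)} $\widehat E_af$ is a continuous function of the report.

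\emph{(c)} In every $\lambda$-smooth game, $E_af(h)$ converges along every sequence of histories $h$ whose lengths tend to infinity and whose reports converge.
\end{theorem}

\begin{proof}
$\bullet$ \emph{The reports.} For a function $F$ of nodes and a node $v$ of length $t$ put
\[
T_aF(v):=\int F(v,a,r_{t+1}(s'))\,\lambda(ds'),
\]
which is a finite sum. Take a countable dense set of continuous functions $S\times C\to[0,1]$ that contains the constant $1$. Evaluating them at the last state of $v$ and at $c_v(\theta)$ gives functions of $(v,\theta)$. Let $\mathcal F$ be the smallest family that contains these functions and is closed under products and under all the $T_a$ and $\widehat E_a$. It is countable, and its members take values in $[0,1]$ and are continuous in $\theta$. Put
\[
Z:=S\times C\times[0,1]^{\mathcal F},\qquad
z_v(\theta):=\big(\text{last state of }v,\ c_v(\theta),\ (F(v,\theta))_{F\in\mathcal F}\big).
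\]
The space $Z$ is compact metrizable and does not depend on $\theta$, and each $z_v$ is continuous in $\theta$. Fix a metric and bins on $Z$.

$\bullet$ \emph{The bets.} An action bet consists of a stake $\alpha$, a bin $w$, a player $i$, and an action $b\in A^i$. A transition bet consists of $\alpha$, $w$, a profile $a$, and a function $f$ from a countable dense set of continuous functions $Z\to[0,1]$. Number all the bets $k=1,2,\dots$. For a node $v$ of length $t$ and $y=(x',p')\in X\times\Delta(S_{t+1})^A$, define the return of the two kinds of bets by
\[
B^k_v(\theta,y):=
\begin{cases}
\alpha\, w(z_v(\theta))\,\big(x'^{\,i}(b)-x^i_v(b)\big),\\[4pt]
\alpha\, w(z_v(\theta))\sum_{s'}\big(p'_a(s')-p_{v,a}(s')\big)\,f(z_{(v,a,s')}(\theta)),
\end{cases}
\]
respectively. The return is continuous, affine in $y$, zero at $y=\theta_v$, and at most $1/2$ in absolute value.

A move $(a,s')$ from $v$ has the following \emph{outcome} $y$: $x'=a$; $p'_a$ is the point mass at $s'$; and $p'_{a'}=p_{v,a'}$ for $a'\neq a$. Transition bets on profiles that were not played thus return $0$. Let $M^k_v(\theta)$ be the product of the factors $1+B^k$ over the outcomes of the moves that lead to $v$. It is positive, continuous in $\theta$, and at most $(3/2)^{|v|}$, where $|v|$ is the length of $v$.

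$\bullet$ \emph{The hedge.} Take $\pi_v>0$ with $\sum_v\pi_v(3/2)^{|v|}<\infty$, and put
\[
\Phi(\theta,\theta'):=\sum_v\pi_v\sum_k2^{-k}M^k_v(\theta)\,B^k_v(\theta,\theta'_v).
\]
The series converges uniformly, so Lemma~\ref{l:outgoing} yields $\theta$ with $\Phi(\theta,\cdot)\le0$. Fix this $\theta$. Letting $\theta'$ differ from $\theta$ at a single node gives the forecast-hedging condition
\begin{equation}\label{eq:hedge}
\sum_k2^{-k}M^k_v\,B^k_v(\theta,y)\le0\qquad\text{for every $v$ and every $y$.}
\end{equation}
Hence $\sum_k2^{-k}M^k_v$, which starts at $1$, does not increase along any move, and $M^k_v\le2^k$ at all nodes. Lemma~\ref{l:compound}(a) gives (\ref{eq:K1}). It also gives (a) for the dense set of functions $f$, and thus for all continuous $f$. Taking $f=P(\cdot)(g)$ and using (\ref{eq:coherent}) gives (\ref{eq:K2}).

$\bullet$ \emph{Proof of (b).} Let $\mathcal C$ be the set of functions $v\mapsto f(z_v)$ with $f$ continuous on $Z$. It is closed in the supremum norm, by Tietze's theorem applied to the closure of $\{z_v\}$. It contains $\mathcal F$. By the Stone--Weierstrass theorem, and because $\mathcal F$ is closed under products, the linear span of $\mathcal F$ is dense in $\mathcal C$. The operators $\widehat E_a$ and $T_a$ are linear, have norm $1$, and map $\mathcal F$ into itself. Both therefore map $\mathcal C$ into itself.

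$\bullet$ \emph{Proof of (c).} Assume that $|f|\le1$, and let $z(h)\to z$. The last state of $h$ then tends to $s(z)$. Given $\varepsilon>0$, take a continuous $\psi:S\to\mathbb R$ within $\varepsilon$ of $\varphi(\cdot|s(z),a)$ in $L^1(\lambda)$, and put $f_1(z'):=\psi(s(z'))f(z')$. By smoothness and the uniform continuity of $\psi$,
\[
|E_af(h)-T_af_1(h)|\le\varepsilon+o(1).
\]
Since $T_af_1\in\mathcal C$, the sequence $T_af_1(h)$ converges. As $\varepsilon$ is arbitrary, so does $E_af(h)$.
\end{proof}

\section{Calibration and Dynamic Games}\label{s:dynamics}

\subsection{Replies and Experiments}

Player $i$ judges his actions by a \emph{valuation} $Q^i(b,z)\in[0,1]$, continuous in $z$ and extended linearly to mixed actions. Unless stated otherwise it is read off the forecast:
\begin{equation}\label{eq:Q}
Q^i(b,z):=\sum_{a:\,a^i=b}x^{-i}(z)(a^{-i})\Big[(1-\delta_i)u^i(s(z),a)+\delta_i\,m_a(z)(U^i)\Big].
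\end{equation}
The gain that the report leaves to player $i$ is
\[
G^i(z):=\max_bQ^i(b,z)-Q^i(x^i(z),z).
\]
Fix $\eta\in(0,1]$, as small as desired. Given the reports, the dynamic has two components.

\begin{enumerate}
\item[(I)] \emph{Replies.} In period $t$ player $i$ selects, as a Borel function of the history, a mixed action $y^i_t$ with
\begin{equation}\label{eq:reply}
Q^i(y^i_t,z_t)-Q^i(x^i(z_t),z_t)\ge G^i(z_t)^2/4.
\end{equation}
\item[(II)] \emph{Experiments.} The \emph{unfamiliarity} of a report $z$ in period $t$ is
\[
d_t(z):=\max_{a\in A}\ \min\Big(\{1\}\cup\{\rho(z,z_r)+1/r:\ r<t,\ a_r=a\}\Big).
\]
Independently of the others, player $i$ chooses his action uniformly with probability $\eta\,d_t(z_t)$, and according to $y^i_t$ otherwise.
\end{enumerate}

A report is thus familiar once every profile has been tried, late enough, after a similar report. Let $\sigma(h)\in X$ denote the resulting behavior after the history $h$. The dynamic is uncoupled, in that player $i$ needs only $u^i$ and $\delta_i$. No one uses $q$.

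Every exact best reply satisfies (\ref{eq:reply}). So does the \emph{cautious reply}
\[
\beta^i(z):=\arg\max_{y\in\Delta(A^i)}\Big\{Q^i(y,z)-\frac\eta2\|y-x^i(z)\|^2\Big\},
\]
as one sees by comparing it with the point a fraction $G^i(z)/2$ of the way from $x^i(z)$ to a best reply. The cautious reply is a continuous $\eta$-best reply, and it equals $x^i(z)$ when $G^i(z)=0$.

Let $L$ be the set of limit points of $(z_t)$. It is a nonempty compact set that depends on the play, and $\dist(z_t,L)\to0$. The next lemma does not use calibration.

\begin{lemma}\label{l:experiment}
Almost surely, every $(z,a)\in L\times A$ is a limit point of $(z_t,a_t)$, and $d_t\to0$ uniformly on $L$. In particular $d_t(z_t)\to0$.
\end{lemma}

\begin{proof}
Each profile has conditional probability at least $(\eta d_t(z_t))^n/|A|$. By the conditional Borel--Cantelli lemma, the following holds almost surely for every $a$, every rational $\kappa>0$, and every $O$ in a countable base of $Z$: if $z_t\in O$ and $d_t(z_t)\ge\kappa$ infinitely often, then $z_t\in O$ and $a_t=a$ infinitely often.

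Suppose that $z\in L$ and that $(z,a)$ is not a limit point. Then $\inf_td_t(z)>0$. The functions $d_t$ are $1$-Lipschitz, so they are uniformly bounded away from $0$ near $z$. Hence $a$ is played infinitely often in every small neighborhood of $z$, a contradiction.

It follows that $d_t\to0$ pointwise on $L$. The Lipschitz property gives the rest.
\end{proof}

By Lemma~\ref{l:compound}(b), almost surely, for all bins $w$, profiles $a$, and continuous $f:Z\to\mathbb R$,
\begin{align}
a_t-\sigma(h_t)&\quad\text{averages out under }w(z_t),\label{eq:L1}\\
f(z_{t+1})-E_af(h_t)&\quad\text{averages out under }w(z_t)\mathbf 1_{a_t=a}.\label{eq:L2}
\end{align}
(Apply the lemma to a countable dense set of functions, and approximate.) Call a play \emph{typical} if it satisfies (\ref{eq:L1}), (\ref{eq:L2}), and the conclusions of Lemma~\ref{l:experiment}.

On a typical play, for $z\in L$, choose $w_j\in\Pi_j$ with $w_j(z)>0$. We refer to these as the \emph{bins around $z$}. Their supports shrink to $z$, and by Lemma~\ref{l:experiment}
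\begin{equation}\label{eq:infinite}
\sum_tw_j(z_t)\mathbf 1_{a_t=a}=\infty\qquad\text{for every $j$ and $a$.}
\end{equation}

\subsection{Locally Calibrated Learning}

Call $z$ an \emph{equilibrium report} if there is a subgame-perfect equilibrium with public randomization from $s(z)$ that begins with $x(z)$, and whose play after each first-period profile $a$ has the distribution $m_a(z)$. Put $V^i(z):=P(z)(U^i)=Q^i(x^i(z),z)$.

\begin{theorem}\label{th:general}
In every game and for every locally calibrated procedure, almost surely every limit point of the reports is an equilibrium report. With cautious replies, in addition, almost surely
\[
\sigma(h_t)-x(z_t)\to0\qquad\text{and}\qquad\frac1t\sum_{r\le t}\big(u^i(s_r,a_r)-V^i(z_r)\big)\to0\quad\text{for all }i.
\]
\end{theorem}

The proof consists of three claims. At a limit report no player wants to depart from the forecast; the announced continuations are lotteries over limit reports; and these two facts make an equilibrium.

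\begin{proof}
Fix a typical play.

$\bullet$ \emph{Claim (i).} $G^i=0$ on $L$, for every $i$.

Suppose that $\gamma:=G^i(z)>0$ for some $z\in L$. By (\ref{eq:reply}), the continuity of $Q^i$, and $d_t(z_t)\to0$, we have
\[
Q^i(\sigma^i(h_t),z)-Q^i(x^i(z_t),z)\ge\gamma^2/8
\]
whenever $t$ is large and $z_t$ is close to $z$. The left-hand side is a fixed linear function of $\sigma(h_t)-x(z_t)$. By (\ref{eq:K1}) and (\ref{eq:L1}) it averages out in every bin around $z$, and these bins have infinite weight. For a small bin this is a contradiction.

$\bullet$ \emph{Claim (ii).} For every $z\in L$ and $a\in A$ there is $\mu\in\Delta(L)$ such that
\begin{equation}\label{eq:mu}
\int P(z')\,\mu(dz')=m_a(z),\qquad\text{and $s(z')$ has the law $q(\cdot|s(z),a)$ under $\mu$.}
\end{equation}

Let $w_j$ be the bins around $z$. Form the empirical distribution of the reports $z_{r+1}$, $r\le t$, with weights $w_j(z_r)\mathbf 1_{a_r=a}$, and let $\mu_j$ be a limit point as $t\to\infty$. By (\ref{eq:infinite}) and $\dist(z_{r+1},L)\to0$, we have $\mu_j\in\Delta(L)$. Let $\mu$ be a limit point of the $\mu_j$.

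By (\ref{eq:K2}), $\int P(z')(g)\,\mu_j(dz')$ is a limit of averages of the values of $m_a(\cdot)(g)$ on the support of $w_j$. As $j\to\infty$ it therefore tends to $m_a(z)(g)$. This proves the first half of (\ref{eq:mu}).

For the second half, let $\psi:S\to\mathbb R$ be continuous and put $f(z'):=\psi(s(z'))$. Rounding errors vanish, so $E_af(h_t)-\int\psi\,dq(\cdot|s(z_t),a)\to0$. By (\ref{eq:L2}) and the continuity of $q$, we get $\mu_j(f)\to\int\psi\,dq(\cdot|s(z),a)$.

$\bullet$ \emph{Claim (iii).} Every $z\in L$ is an equilibrium report.

The triples $(z,a,\mu)$ that satisfy (\ref{eq:mu}) form a closed subset of $L\times A\times\Delta(L)$. By Claim (ii) and the Kuratowski--Ryll-Nardzewski theorem there is a Borel selection $\mu_{z,a}$. Disintegrate it with respect to the state, to get a Borel kernel $\mu_{z,a}(\cdot|s')$ on $L$.

Define a strategy profile that carries a label in $L$. With label $z$ the players play $x(z)$. After the profile $a$ and the new state $s'$, the public signal draws the next label from $\mu_{z,a}(\cdot|s')$. By (\ref{eq:mu}), whatever the players do, the next label has the conditional law $\mu_{z,a}$, and the state of the label is almost surely the true state.

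Let $\widetilde P(z)$ be the distribution of the play from the label $z$. Then
\[
\widetilde P(z)=\sum_ax(z)(a)\;[s(z),a]\otimes\int\widetilde P\,d\mu_{z,a}.
\]
By (\ref{eq:P}) and (\ref{eq:mu}), $P$ satisfies the same recursion. By induction on $k$ the two agree on the first $k$ periods, and so $\widetilde P=P$. The play after $a$ thus has the distribution $m_a(z)$. Hence $Q^i(b,z)$ is the true payoff from playing $b$ once and then conforming. By Claim (i) no one-period deviation is profitable at any label. Since payoffs are bounded and discounted, no deviation is.

$\bullet$ \emph{Cautious replies.} The continuous function $\beta-x$ vanishes on $L$, and $d_t(z_t)\to0$; hence $\sigma(h_t)-x(z_t)\to0$. By Lemma~\ref{l:compound}(b), the time average of
\[
(1-\delta_i)u^i(s_t,a_t)+\delta_i\,m_{a_t}(z_t)(U^i)-V^i(z_t)
\]
then tends to $0$. Summing (\ref{eq:K2}) over $a$ and over the bins of $\Pi_1$ shows that we may replace $m_{a_t}(z_t)(U^i)$ by $V^i(z_{t+1})$ in this average, and thus by $V^i(z_t)$. Divide by $1-\delta_i$.
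\end{proof}

\subsection{Rational Learning}

Theorem~\ref{th:general} leaves a gap. Its lotteries are frequencies over time, and a player who understands the procedure might know which continuation is coming. We now close the gap with the prior of Theorem~\ref{th:prior}.

Let the players hold this prior as their belief about the others and about chance, and value their actions by optimizing against it. Thus (\ref{eq:Q}) is replaced by the solution of the Bellman equation
\begin{equation}\label{eq:bellman}
Q^i(b,v)=\sum_{a:\,a^i=b}x_v^{-i}(a^{-i})\Big[(1-\delta_i)u^i(s(z_v),a)+\delta_i\widehat E_a\widehat V^i(v)\Big],
\quad \widehat V^i=\max_bQ^i(b,\cdot).
\end{equation}
By Theorem~\ref{th:prior}(b) the Bellman contraction preserves the closed space $\mathcal C$. Hence $Q^i$ and $\widehat V^i$ are continuous functions of the report, and $Q^i$ is a valuation.

We call the dynamic with these valuations and cautious replies \emph{rational learning}. A player loses at most $2\eta$ in each period relative to (\ref{eq:bellman}). His strategy is therefore $2\eta/(1-\delta_i)$-optimal against his belief after every history, from the first period on.\footnote{Some slack is unavoidable, by Foster and Young (2001).}

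Now evaluate the profile $\sigma$ in the true game. Let $P_h^\sigma$ be the true distribution of the play from $h$ on. Let $W^i(h)$ be the highest continuation payoff that player $i$ can obtain after $h$ against $\sigma^{-i}$, and put
\[
\Gamma(h):=\max_i\big(W^i(h)-P^\sigma_h(U^i)\big).
\]
The deviator may use the transition law and the others' payoffs, and his effect on their future beliefs is taken into account.

\begin{theorem}\label{th:rational}
Fix $S$, $A$, and $\lambda$, and the prior of Theorem~\ref{th:prior}. In every $\lambda$-smooth game, rational learning almost surely satisfies:

\emph{(a) Prediction.} $P^\sigma_{h_t}(g)-P(z_t)(g)\to0$ for every continuous $g:\mathcal P\to\mathbb R$.

\emph{(b) Equilibrium.} $\Gamma(h_t)\to0$.

\emph{(c) Perfection.} For every $l\ge1$,
\[
\sup_\tau\ \mathbb E_\tau\big[\Gamma(h_{t+l})\mid h_t\big]\to0,
\]
where $\tau$ ranges over all strategy profiles for the next $l$ periods.

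If $S$ is finite, then every limit point of the pairs $(s_t,\sigma|_{h_t})$, in the product topology, is a state together with a subgame-perfect equilibrium from it, without public randomization.
\end{theorem}

\begin{proof}
Fix a typical play, and with it the set $L$. Call a bounded Borel function $D$ of histories \emph{negligible} if for every $\varepsilon>0$ there are $t$ and $\varepsilon'>0$ such that
\[
|D(h)|\le\varepsilon\quad\text{for every $h$ that extends $h_t$ and has }\dist(z(h),L)\le\varepsilon'.
\]
The history $h$ need not lie on the play. Negligible functions are closed under finite sums and maxima, absolute values, multiplication by bounded functions, and uniform limits. They tend to $0$ along the play.

$\bullet$ \emph{Claim (iv).} $G^i$ and $\sigma-x$ are negligible.

The proof of Claim (i) applies to any valuation, so the continuous functions $G^i$ and $\beta-x$ vanish on $L$. Unfamiliarity can only fall as a history grows. The probability of an experiment at an extension $h$ of $h_t$ is therefore at most
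\[
d_t(z(h))\le\max_Ld_t+\dist(z(h),L).
\]
Now use Lemma~\ref{l:experiment}.

$\bullet$ \emph{Claim (v).} For every continuous $f:Z\to\mathbb R$, the function $E_af-\widehat E_af$ is negligible. If $f=0$ on $L$ then $E_af$ is negligible.

Let $z\in L$. By Theorem~\ref{th:prior}(b) and (c), $E_af(h)$ and $\widehat E_af(h)$ have limits $e$ and $\hat e$ as the length of $h$ tends to infinity and $z(h)\to z$. These limits do not depend on the sequence of histories, since two sequences can be interlaced. We may thus compute them on the play.

Consider the average of $f(z_{t+1})$ under $w_j(z_t)\mathbf 1_{a_t=a}$, for the bins $w_j$ around $z$. Let the number of periods tend to infinity, and then let $j\to\infty$. By (\ref{eq:L2}) and (\ref{eq:infinite}) the average approaches $e$, and by Theorem~\ref{th:prior}(a) it approaches $\hat e$. So $e=\hat e$. If $f=0$ on $L$ then $f(z_{t+1})\to0$, and so $e=0$. Since $z$ is an arbitrary point of the compact set $L$, the claim follows.

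$\bullet$ \emph{Claim (vi).} If $D$ is negligible then so is $\mathcal ED:=\max_aE_a|D|$.

Given $\varepsilon$, take $t$ and $\varepsilon'$ for $D$, and put $f:=\dist(\cdot,L)$. At every extension of $h_t$, Markov's inequality gives
\[
E_a|D|\le\varepsilon+\frac{\sup|D|}{\varepsilon'}\,E_af .
\]
The function $E_af$ is negligible by Claim (v).

$\bullet$ \emph{Proof of (a).} By the Stone--Weierstrass theorem it suffices to treat products $g=\prod_{l\le k}g_l(s_l,a_l)$ of continuous functions. We show by induction on $k$ that $D_g(h):=P_h^\sigma(g)-P(z(h))(g)$ is negligible. For $k=0$ it is zero. Let $g'$ be the product of the last $k-1$ factors, shifted by one period, and put $f:=P(\cdot)(g')$. If $h$ has last state $s$ and report $z$, then by (\ref{eq:coherent})
\begin{align*}
P^\sigma_h(g)&=\sum_a\sigma(h)(a)\,g_1(s,a)\,\big(E_af(h)+E_aD_{g'}(h)\big),\\
P(z)(g)&=\sum_ax(z)(a)\,g_1(s(z),a)\,\widehat E_af(h).
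\end{align*}
The difference is negligible by Claims (iv)--(vi), because the rounding error vanishes.

$\bullet$ \emph{Proof of (b) and (c).} Put $R^i(h):=P_h^\sigma(U^i)$. The true values satisfy
\begin{align*}
W^i(h)&=\max_b\sum_{a:\,a^i=b}\sigma^{-i}(h)(a^{-i})\big[(1-\delta_i)u^i(s,a)+\delta_iE_aW^i(h)\big],\\
R^i(h)&=\sum_a\sigma(h)(a)\big[(1-\delta_i)u^i(s,a)+\delta_iE_aR^i(h)\big].
\end{align*}
Compare the first equation with (\ref{eq:bellman}), and the second with $\widehat V^i=Q^i(x^i,\cdot)+G^i$. By Claims (iv) and (v), each of the functions $Y=|W^i-\widehat V^i|$ and $Y=|R^i-\widehat V^i|$ satisfies
\[
Y\le D+\delta_i\,\mathcal EY
\]
for some negligible $D\ge0$. The operator $\mathcal E$ is monotone and sublinear on nonnegative functions, and $Y\le1$. Iterating gives
\[
Y\le\sum_{l<k}\delta_i^l\,\mathcal E^lD+\delta_i^k\qquad\text{for every }k.
\]
By Claim (vi), $Y$ is negligible. So is $\Gamma$, and so is every $\mathcal E^l\Gamma$. This proves (b) and (c), since the supremum in (c) is at most $\mathcal E^l\Gamma(h_t)$.

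$\bullet$ \emph{Finite $S$.} Take a subsequence along which $s_t=s$ and $\sigma|_{h_t}$ converges. Any finite history from $s$ whose chance moves have positive probability is reached with a fixed positive probability under some $\tau$. By (b) and (c), the gain from deviating after that history tends to $0$. Discounted payoffs are continuous in the product topology, so the gain is $0$ in the limit profile.
\end{proof}

\subsection{Markov Learning}

Now let $S$ be finite. A \emph{stationary prior} is a point $\theta=(x_s,(p_{s,a})_a)_{s\in S}$ of $\Theta_0:=(X\times\Delta(S)^A)^S$. The reports are the pairs $(s,\theta)$, with the forecast that $\theta$ generates from $s$. The players use the valuations (\ref{eq:Q}).

The forecaster keeps one stationary prior $\theta_k$ throughout \emph{round} $k$. The round becomes \emph{complete} as soon as there is a nonempty $R'\subseteq S$ such that every pair in $R'\times A$ has occurred during the round, and no transition out of $R'$ has ever been seen. From then on a public coin ends the round with probability $1/k$ after each transition. The coin tosses are part of the history.

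The \emph{outcome} $y_k\in\Theta_0$ of the round lists the first profile played at each $s$, and the first successor of each $(s,a)$. Entries that were not observed are copied from $\theta_k$. Fix bins on $\Theta_0$. For every stake $\alpha$, bin $w$, and coordinate $\ell$ take a bet with return $B(\theta,y):=\alpha w(\theta)(y-\theta)_\ell$, and number these bets by $j$. By Lemma~\ref{l:outgoing} the forecaster can choose $\theta_k$ so that
\[
\sum_j2^{-j}\prod_{r<k}\big(1+B^j(\theta_r,y_r)\big)\,B^j(\theta_k,y)\le0\qquad\text{for all }y\in\Theta_0.
\]
As with (\ref{eq:hedge}), this guarantees that
\begin{equation}\label{eq:rounds}
y_k-\theta_k\quad\text{averages out under }w(\theta_k),\text{ for every bin }w.
\end{equation}
We call this dynamic \emph{Markov learning}.

\begin{theorem}\label{th:markov}
In every game with finitely many states, Markov learning almost surely satisfies the following. No action profile can lead out of the set $R$ of states that are visited infinitely often. Every round ends. Every limit point $(x,p)$ of $(\theta_k)$ has $p=q$ on $R\times A$, and $x$ is a Markov perfect (i.e., stationary subgame-perfect) equilibrium of the game on $R$. With cautious replies, in addition, $\sigma(h_t)-x(z_t)\to0$ and $\Gamma(h_t)\to0$.
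\end{theorem}

\begin{proof}
By Lemma~\ref{l:experiment} every pair in $R\times A$ occurs infinitely often, and thus so does each of its possible successors. Hence $R$ cannot be left. A round that lasted forever would become complete, with $R'=R$, and the coin would end it. So every round ends.

From some time on only states of $R$ occur, and the transitions already seen lead from each of them to each other. The only possible $R'$ is then $R$. Thus every late round contains every pair in $R\times A$.

Let $\theta=(x,p)$ be a limit point of $(\theta_k)$, and let $s\in R$. Then $(s,\theta)\in L$. For a bin $w$ with $w(\theta)>0$, give the weight $w(\theta_k)$ to the first visit to $s$ in round $k$, and the weight $0$ to all other periods. These weights are predictable and have an infinite sum. By (\ref{eq:rounds}) and Lemma~\ref{l:compound}(b), $\sigma(h_t)-x(z_t)$ averages out under them. The proof of Claim (i) gives $G^i(s,\theta)=0$.

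Next put the weights on the first occurrence of $(s,a)$ in each round. The same two facts show that the $(s,a)$-entry of $\theta_k$, minus $q(\cdot|s,a)$, averages out. Shrinking the bin gives $p_{s,a}=q(\cdot|s,a)$. The valuations at $(s,\theta)$ are therefore the true payoffs from one-period deviations from $x$, and $x$ is a Markov perfect equilibrium on $R$.

Finally, let the replies be cautious, and take a subsequence of periods with $z_t\to(s,\theta)$. Fix $l$. Whatever the players do in the next $l$ periods, the state stays in $R$, and the current round $k$ continues with probability at least $1-l/k\to1$. While it continues, the behavior prescribed at $s'\in R$ tends to $x_{s'}$. Indeed $\beta(s',\theta)=x_{s'}$, and the unfamiliarity vanishes because $(s',\theta)\in L$. Letting $l\to\infty$ shows that the gain from deviating tends to the gain against $x$, which is $0$.
\end{proof}

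\section{Calibration and Rational Expectations}\label{s:re}

In a competitive economy the agents' replies are built into the law of motion. Let $m_t\in\Delta(S^\infty)$ be the public forecast of $(s_{t+1},s_{t+2},\dots)$. An \emph{economy} is a continuous map $q:S\times\Delta(S^\infty)\to\Delta(S)$, and $s_{t+1}$ is drawn from $q(\cdot|s_t,m_t)$. Prices that are set in period $t$ are recorded in $s_{t+1}$, so they may depend on expectations about the entire future. The economy is \emph{$\lambda$-smooth} if $q$ has densities that are continuous from $(s,m)$ into $L^1(\lambda)$. Procedures and calibration are as before, with $A$ a singleton.

\begin{theorem}\label{th:re}
\emph{(a)} In every economy and for every locally calibrated procedure, the set $L$ almost surely carries a rational expectations equilibrium, possibly with sunspots. That is, there is a Markov chain on $L$ such that, from each $z$, the next state has the law $q(\cdot|s(z),m(z))$ and the sequence of future states has the law $m(z)$.

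\emph{(b)} With the prior of Theorem~\ref{th:prior}, in every $\lambda$-smooth economy, almost surely
\[
m_t(g)-\mathbb E\big[g(s_{t+1},s_{t+2},\dots)\mid h_t\big]\to0\qquad\text{for every continuous }g.
\]
\end{theorem}

\begin{proof}
Define $E_a$ with $q(\cdot|s,m(z(h)))$ in place of $q(\cdot|s,a)$. Claim (ii) and Theorem~\ref{th:prior}(c) use only that the transition law converges---weakly and in $L^1(\lambda)$, respectively---when the reports of ever longer histories converge. This remains true. Part (a) is then Claim (ii), followed by the construction of the labels in Claim (iii). Part (b) is the proof of Theorem~\ref{th:rational}(a), where Claim (iv) is now vacuous.
\end{proof}

\section{Myopic vs.\ Forward-Looking Learning}\label{s:compare}

Table~\ref{t:compare} sets the continuously calibrated learning of Foster and Hart (2021) beside the rational learning of Theorem~\ref{th:rational}.

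\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r||c|c|}
 & \textsc{myopic} & \textsc{forward-looking}\\ \hline\hline
forecast & today's actions & all continuations\\ \hline
errors divided by & number of periods & weight of the bin\\ \hline
fixed point & one in each period & one for all histories\\ \hline
equilibrium & approximate Nash & subgame perfect\\ \hline
approached in & most periods & all late periods\\ \hline
\end{tabular}
\caption{Two kinds of calibrated learning}\label{t:compare}
\end{table}

Both dynamics rely on a common forecasting procedure and on observed actions. We have given no rate of convergence, and the prior comes from a nonconstructive fixed point. Whether the results extend to imperfect monitoring, or to a continuum of actions, is left open.

\appendix
\section{Appendix: Every Equilibrium Can Arise}

We show that local calibration by itself rules out no equilibrium. Fix a game and a subgame-perfect equilibrium with public randomization. For a sequence $\xi$ of public signals, let $z^\xi(h)\in S\times C$ consist of the last state of $h$ and the equilibrium's own forecast, given $h$ and the signals so far.

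\begin{proposition}\label{p:converse}
Let the replies be cautious. For almost every $\xi$ and every $\varepsilon>0$ there is a locally calibrated procedure that, with probability at least $1-\varepsilon$, announces $z^\xi(h_t)$ in every period.
\end{proposition}

\begin{proof}
First let $\xi$ be random, and announce $z^\xi$ throughout. Almost surely $G^i(z_t)=0$ for all $t$, so the behavior differs from the forecast only by the experiments. These vanish by Lemma~\ref{l:experiment}. The revisions in (\ref{eq:K2}) are martingale differences. By Lemma~\ref{l:compound}(b), conditions (\ref{eq:K1}) and (\ref{eq:K2}) hold almost surely. By Fubini's theorem they do so for almost every fixed $\xi$.

Fix such a $\xi$, and restrict $g$ to a countable dense set. The conditions then say that countably many quantities
\[
\sup_t\Big(\Big|\sum_{r\le t}w_re_r\Big|-\frac1l\sum_{r\le t}w_r\Big),
\]
one for each test and each integer $l\ge1$, are finite. Choose a bound for each, so that all the bounds hold with probability at least $1-\varepsilon$.

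Announce $z^\xi$ until some bound is exceeded, and from then on announce the reports of Theorem~\ref{th:prior}. The report space is the disjoint union of the two spaces, with the bins of both. On a play without a switch the bounds give local calibration. On a play with a switch Theorem~\ref{th:prior} gives it, since finitely many periods do not matter.
\end{proof}

For instance, patient players in the repeated Prisoner's Dilemma have an equilibrium in which each defection is punished for a fixed number of periods. Locally calibrated learning can thus produce cooperation in a fraction of the periods that tends to one. Theorem~\ref{th:general} therefore cannot be strengthened to Markov perfection.

\section*{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
\item Abreu, D., D. Pearce, and E. Stacchetti (1990), ``Toward a Theory of Discounted Repeated Games with Imperfect Monitoring,'' \emph{Econometrica} 58.
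\item Arslan, G. and S. Y\"uksel (2017), ``Decentralized Q-Learning for Stochastic Teams and Games,'' \emph{IEEE Transactions on Automatic Control} 62.
\item Duffie, D., J. Geanakoplos, A. Mas-Colell, and A. McLennan (1994), ``Stationary Markov Equilibria,'' \emph{Econometrica} 62.
\item Fan, K. (1972), ``A Minimax Inequality and Applications,'' in \emph{Inequalities III}, Academic Press.
\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109.
\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,'' \emph{Journal of Political Economy} 129; arXiv:2210.07169.
\item Foster, D. P. and R. V. Vohra (1997), ``Calibrated Learning and Correlated Equilibrium,'' \emph{Games and Economic Behavior} 21.
\item Foster, D. P. and H. P. Young (2001), ``On the Impossibility of Predicting the Behavior of Rational Agents,'' \emph{Proceedings of the National Academy of Sciences} 98.
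\item Foster, D. P. and H. P. Young (2003), ``Learning, Hypothesis Testing, and Nash Equilibrium,'' \emph{Games and Economic Behavior} 45.
\item Garrabrant, S., T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor (2016), ``Logical Induction,'' arXiv:1609.03543.
\item Jordan, J. S. (1995), ``Bayesian Learning in Repeated Games,'' \emph{Games and Economic Behavior} 9.
\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and Nash Equilibrium,'' \emph{COLT}.
\item Kalai, E. and E. Lehrer (1993), ``Rational Learning Leads to Nash Equilibrium,'' \emph{Econometrica} 61.
\item Leike, J., J. Taylor, and B. Fallenstein (2016), ``A Formal Solution to the Grain of Truth Problem,'' \emph{UAI}.
\item Levin, L. A. (1976), ``Uniform Tests of Randomness,'' \emph{Soviet Mathematics Doklady} 17.
\item Levy, Y. J. and A. McLennan (2015), ``Corrigendum to `Discounted Stochastic Games with No Stationary Nash Equilibrium: Two Examples','' \emph{Econometrica} 83.
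\item Marcet, A. and T. J. Sargent (1989), ``Convergence of Least Squares Learning Mechanisms in Self-Referential Linear Stochastic Models,'' \emph{Journal of Economic Theory} 48.
\item Moll, B. (2025), ``The Trouble with Rational Expectations in Heterogeneous Agent Models: A Challenge for Macroeconomics,'' arXiv:2508.20571.
\item Nachbar, J. H. (1997), ``Prediction, Optimization, and Learning in Repeated Games,'' \emph{Econometrica} 65.
\item Noguchi, Y. (2015), ``Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to $\varepsilon$-Nash Equilibrium,'' \emph{Econometrica} 83.
\item Nordhaus, W. D. (1987), ``Forecasting Efficiency: Concepts and Applications,'' \emph{Review of Economics and Statistics} 69.
\item Sayin, M. O., F. Parise, and A. Ozdaglar (2022), ``Fictitious Play in Zero-Sum Stochastic Games,'' \emph{SIAM Journal on Control and Optimization} 60.
\item Sutton, R. S. (1988), ``Learning to Predict by the Methods of Temporal Differences,'' \emph{Machine Learning} 3.
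\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,'' \emph{AISTATS}.
\item Woodford, M. (1990), ``Learning to Believe in Sunspots,'' \emph{Econometrica} 58.
\end{list}

\end{document}
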